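# Near-Optimal Constants for Locally Private Model Training with Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Lowy, Li, Huang and Razaviyayn (2024) found the minimax rate of locally private stochastic convex optimization with public data, and showed that naïve algorithms attain it. Only the constant can improve. We ask: *1. How far can it be lowered? 2. Which algorithm gets there?* Consider $L$-Lipschitz losses on a high-dimensional domain of radius $R$, with $m$ public users and private users worth $N$ samples. Tuned SGD guarantees excess risk $LR/\sqrt{m+N}$. We prove that every protocol in which each user reports on one subgradient has asymptotic risk at least $\kappa_*=0.65759\ldots$ times this. We also give such a protocol with risk $LR/\sqrt{m+N/0.658^2}$. The optimal constant for these protocols therefore lies in $[0.6575,0.658]$ when private data dominate. It is exactly $1$ when public data dominate. For arbitrary interactive protocols we prove a lower bound of $0.3$. Our algorithm also lowers the constant for centrally private empirical risk minimization.

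## 1 Introduction

In *semi-local differential privacy* (semi-LDP), some users release their data and the rest randomize every message they send. Lowy et al. [LLHR24] proved that the minimax excess risk of stochastic convex optimization (SCO) in this model has order
$$LR\min\Big\{1/\sqrt{n_{\rm pub}},\ \sqrt{d/(n\varepsilon^2)}\Big\}\qquad(\varepsilon\le1).$$
They then turned to "even more optimal" algorithms, meaning algorithms with better constants. For unbiased mean estimation they identified the best constant. For SCO they proposed Semi-LDP-SGD, but their upper and lower bounds have unrelated, unspecified constants.

> **Question 1.** How small can the leading constant of semi-LDP SCO be?

Write $m=n_{\rm pub}$, and let $N$ be the effective private sample size defined in (1). Equip Semi-LDP-SGD with the optimal randomizer and inverse-variance step sizes. The textbook analysis then gives $LR/\sqrt{m+N}$, which is the best guarantee we know of and will be our baseline.

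**Contribution 1: Limits on improving the constant.** We prove lower bounds for *gradient protocols*, in which each user sends one message about one subgradient. Query points, randomizers and the order of the users may all be adaptive, and the randomizers may be biased. This class contains LDP-SGD and Semi-LDP-SGD. We also prove a weaker bound for all interactive protocols.

> **Question 2.** Can any algorithm approach these limits?

**Contribution 2: An algorithm that nearly attains them.** We give a one-pass gradient protocol whose guarantee is within $0.07\%$ of our lower bound when private data dominate. It is asymptotically exact when public data dominate. The two constants differ, so privacy noise costs less than worst-case gradient information with the same second moment.

| Regime | Baseline | Lower bound, gradient protocols | Algorithm 1 |
|---|---|---|---|
| $m\ll N$ | $1/\sqrt N$ | $0.65759/\sqrt N$ | $0.658/\sqrt N$ |
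| $N\ll m$ | $1/\sqrt m$ | $1/\sqrt m$ | $1/\sqrt m$ |
| any ratio | $1/\sqrt{m+N}$ | $0.65759/\sqrt{m+N}$ | $1/\sqrt{m+2.309N}$ |

*Table 1: Leading terms of the excess risk in high dimension, with $L=R=1$.*

### 1.1 Techniques and Challenges

**Lower bounds:** The hard loss is a tilted cone around a hidden direction $v$. Its gradients become more informative as the queries align with $v$, so we must track that alignment throughout the protocol. A bound on expected information is not enough, because a protocol might gamble on becoming well aligned with constant probability. Lemma 6 controls the upper tail of the alignment through the Laplacian of the log-likelihood. Grönwall's inequality then finishes the argument.

**Algorithms:** The usual analysis of SGD uses only the variance of the noise. Privacy noise is also nearly Gaussian and isotropic, so the iterates approximate a Langevin diffusion. We compare the law at each time with the final law through optimal transport. Displacement concavity of entropy reduces the risk bound to a one-dimensional Hardy inequality, which we verify explicitly.

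### 1.2 Preliminaries and Notation

The domain $\mathcal W$ is a closed convex subset of the centered ball of radius $R$ in $\mathbb R^d$. Each loss $f(\cdot,x)$ is convex and $L$-Lipschitz on $\mathbb R^d$, and $\nabla f$ denotes a fixed choice of subgradient. Users hold i.i.d. samples, and $F=\mathbb E f(\cdot,x)$. The excess risk of an output $z\in\mathcal W$ is $\mathbb EF(z)-F^*$, where $F^*=\min_{\mathcal W}F$.

In a fully interactive protocol, each message depends on its sender's sample and on earlier messages. The protocol is *$\varepsilon$-semi-LDP* if, for all values of the public data, its transcript is $\varepsilon$-DP in the private data [LLHR24].

**Definition 1 (Gradient protocol).** In each round the server uses the past to choose an unused user and a point $w$. A public user returns $\nabla f(w,x)$. A private user returns the output of an $\varepsilon$-LDP randomizer, chosen by the server, applied to $\nabla f(w,x)$.

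Let $\mathcal R^{\rm loc}\le\mathcal R^{\rm grad}$ be the minimax excess risks of $\varepsilon$-semi-LDP protocols and of gradient protocols. For $G\sim\mathcal N(0,1)$, define $\chi>0$ and $N$ by
$$\chi=(e^\varepsilon-1)\,\mathbb E(G-\chi)_+,\qquad N=n_{\rm priv}\chi^2/d.\tag{1}$$
For small $\varepsilon$, $\chi\approx\varepsilon/\sqrt{2\pi}$. We fix $\varepsilon>0$. Limits $d\to\infty$ are taken with $m$ fixed and $N$ converging to a positive number, also written $N$.

Let $b=0.683803\ldots$ be the root in $(0,1)$ of $\ln(1-b)+b+b^2=0$, and set
$$c=\sqrt{b/(1-b)}=1.47057\ldots,\qquad \kappa_*=\sqrt2\,b/c=\sqrt{2b(1-b)}=0.65759\ldots$$

We use the Gaussian version of PrivUnit [BDFKR18, AFT22]. Given $\|g\|\le1$, choose a random unit vector $e$ with mean $g$. Independently draw $G\sim\mathcal N(0,I_d)$ and a scalar $\omega$ with density proportional to $e^{-\omega^2/2}(1+(e^\varepsilon-1)1\{\omega>\chi\})$. Return
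$$\mathcal M(g)=\big(G+(\omega-\langle G,e\rangle)e\big)/\chi.$$

### 1.3 Roadmap

Section 2.1 states the lower bounds and Section 2.2 gives the algorithm. Appendix A discusses related work. Appendices B and C contain the proofs, in which we scale so that $L=R=1$.

## 2 Optimal Constants for Locally Private Training with Public Data

### 2.1 Lower Bounds for Semi-LDP Stochastic Convex Optimization

**Theorem 2.** *As $m+N\to\infty$:*

*(a)* $\displaystyle\liminf_{d\to\infty}\mathcal R^{\rm grad}\ge(\kappa_*-o(1))\frac{LR}{\sqrt{m+N}}$.

*(b) If also $N/m\to0$, then* $\displaystyle\liminf_{d\to\infty}\mathcal R^{\rm grad}\ge(1-o(1))\frac{LR}{\sqrt m}$.

*(c)* $\displaystyle\liminf_{d\to\infty}\mathcal R^{\rm loc}\ge(0.3-o(1))\frac{LR}{\sqrt{m+N}}$.

Thus no gradient protocol improves the baseline by $35\%$, for any proportion of public data.

### 2.2 A Semi-LDP Algorithm with Near-Optimal Constants

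Set $\lambda=1/8000$, $t_+=1/800$ and $t_-=\sqrt{0.99}\,t_+$. Appendix C.1 defines an explicit positive Lipschitz function $\ell$ on $[t_-,b]$. Our main tool holds in every dimension.

**Proposition 3.** *Let $V$ be convex and smooth, with bounded derivatives of all orders at least two. Let $X_{t_-}=0$ and*
$$dX_t=-2t\,\nabla V(\ell(t)X_t)\,dt+\sqrt{2t(1-t)/d}\;dB_t.\tag{2}$$
*Then $w=\ell(b)X_b$ satisfies, for every $v\in\mathbb R^d$,*
$$\mathbb EV(w)-V(v)\le\Big(\frac1{2c}+\lambda\Big)(1+\|v\|^2)+\lambda\,\mathbb E\|w\|^2.$$

Algorithm 1 runs SGD on the public users and then discretizes (2) on the private users.

**Algorithm 1: Semi-LDP Langevin Descent** (for $L=R=1$)

1. Set $N'=N/0.658^2$ and $\eta=(m+N')^{-1/2}$. Set $T=\int_{t_-}^b\frac{2t}{1-t}dt$, $\delta=T/n_{\rm priv}$, $\Lambda=\sqrt{N/T}$ and $r=(1/c+4\lambda)\eta N'/\Lambda$. Define $\tau_j$ by $\int_{t_-}^{\tau_j}\frac{2t}{1-t}dt=j\delta$.
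2. Set $w_1=\Pi_{\mathcal W}(0)$. For public users $i=1,\dots,m$, set $w_{i+1}=\Pi_{\mathcal W}[w_i-\eta\nabla f(w_i,x_i)]$.
3. Set $X_0=0$, and write $z_j=w_{m+1}+r\ell(\tau_j)X_j$. For $j=0,\dots,n_{\rm priv}-1$, obtain $\tilde g_j=\mathcal M(\nabla f(z_j,x))$ from a new private user and set
$$X_{j+1}=X_j-(1-\tau_j)\delta\big[\Lambda(\tilde g_j+\nabla{\rm dist}(z_j,\mathcal W))+2\lambda\ell(\tau_j)X_j\big].$$
4. Output $\big(\sum_{i\le m}w_i+N'\,\Pi_{\mathcal W}[z_{n_{\rm priv}}]\big)/(m+N')$.

**Theorem 4.** *Algorithm 1 is an $\varepsilon$-semi-LDP gradient protocol. For all $m\ge0$ and $N>0$, its guarantee gives*
$$\limsup_{d\to\infty}\mathcal R^{\rm grad}\le\frac{LR}{\sqrt{m+N/0.658^2}}.$$

**Remark (Central privacy).** For every $n$ and $d$, the same iteration gives a $\rho$-zCDP algorithm for convex empirical risk minimization with excess risk at most $0.658\,LR\sqrt{2d/\rho}/n$. The standard analysis of noisy gradient descent gives this bound with constant $1$. See Appendix C.3.

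## 3 Conclusion

For gradient protocols, we determined the leading constant in both branches of the rate of [LLHR24]: exactly in one, and to within $0.07\%$ in the other. What is the constant when $m$ and $N$ are comparable? And how much can users gain by reporting on their whole loss function?

## Appendix A: Related Work

**Private optimization with public data.** Ullah et al. [UMBGA24] sharpened the central lower bounds of [LLHR24], again up to constants. Cyffers and Ziani [CZ26] bound the constant-factor gain of affine public–private mean estimators. For gradient protocols without public data, rates up to constants appear in [DJW14, ACMT21]. The randomizer $\mathcal M$ and its optimality for mean estimation are due to Asi, Feldman and Talwar [AFT22].

**Exact constants in optimization.** Drori and Teboulle [DT16] showed that $1$ is the optimal constant for deterministic subgradient methods. Theorem 2(b) adapts the underlying Nemirovski–Yudin function [NY83] so that it also resists private queries. Recent exact analyses of SGD step sizes [GS26, CR26] treat worst-case noise of bounded variance, whereas we exploit its isotropy.

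**Proof ideas.** Our weighted sum of convexity inequalities follows the performance-estimation approach of [DT16]. Langevin dynamics were identified as a Wasserstein gradient flow in [JKO98], and analyzed by convex-optimization methods in [DMM19]. They were applied to private optimization in [GTU23]. Lemma 6 is a localized relative of the van Trees inequality, which Barnes, Chen and Özgür [BCO20] used under LDP.

## Appendix B: Proofs of the Lower Bounds

### B.1 Two lemmas

**Lemma 5.** *If $q:\mathbb R^d\to[1,e^\varepsilon]$ and $G\sim\mathcal N(0,I_d)$, then $\|\mathbb E[Gq(G)]\|\le\chi\,\mathbb Eq(G)$. Moreover, $\mathcal M$ is $\varepsilon$-LDP, and $\mathcal M(g)-G/\chi$ has mean $g$ and second moment $O_\varepsilon(1)$.*

*Proof.* For a unit vector $e$, (1) gives
$$\mathbb E[(\langle G,e\rangle-\chi)q]\le-\chi+(e^\varepsilon-1)\mathbb E(\langle G,e\rangle-\chi)_+=0.$$
Equality holds for $q=1+(e^\varepsilon-1)1\{\langle G,e\rangle>\chi\}$, so $\mathbb E\omega=\chi$. Given $e$, the density of $\chi\mathcal M(g)$ is the Gaussian density times this $q$, with a normalizer independent of $e$. The remaining claims follow. ∎

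Let $v\sim\mathcal N(0,I/d)$, and let a transcript $Z$ have likelihood $p(Z|v)$. In our applications $\ln p$ is smooth in $v$ with polynomially bounded derivatives, and the posterior has Gaussian tails. Define
$$J=-d^{-2}\Delta_v\ln p(Z|v).$$

**Lemma 6.** *For every unit vector $\hat w=\hat w(Z)$ and every $s\ge0$,*
$$\mathbb E\Big(\langle\hat w,v\rangle^2-\frac s{1+s}\Big)_+\le\mathbb E(J-s)_++O(d^{-1/2}).$$

*Proof.* Put $a=\langle\hat w,v\rangle$ and $v_\perp=v-a\hat w$. Let $\Sigma$ be the gradient of the log posterior density, so that ${\rm div}\,\Sigma=-d^2(1+J)$. Choose a smooth $\psi(a)\in[0,1]$ with $|\psi''|=O(d)$. Let it equal $0$ when $a^2\le\frac s{1+s}$ and $1$ when $a^2\ge\frac s{1+s}+d^{-1/2}$. Integrating by parts given $Z$,
$$\mathbb E\psi\|\Sigma\|^2=d^2\,\mathbb E\psi(1+J)+\mathbb E\psi'',\qquad\mathbb E\psi\langle\Sigma,v_\perp\rangle=-(d-1)\mathbb E\psi.$$
Expand $0\le\mathbb E\psi\|\Sigma/d+(1+s)v_\perp\|^2$, using $\|v_\perp\|^2=\|v\|^2-a^2$ and $\mathbb E|\|v\|^2-1|\le\sqrt{2/d}$. This gives
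$$(1+s)^2\,\mathbb E\psi\Big(a^2-\frac s{1+s}\Big)\le\mathbb E\psi(J-s)+O\big((1+s)^2d^{-1/2}\big).$$
Divide by $(1+s)^2$. ∎

**The contribution of one user.** Suppose a user holds $\xi-\alpha v$, where $\alpha$ is known and $\xi\sim\mathcal N(0,I/d)$. A public user adds $\alpha^2$ to $J$.

A private user contributes a likelihood factor $p(v)=\mathbb E_\xi q(\xi-\alpha v)$, where $q$ varies by a factor of at most $e^\varepsilon$. Write $\mathbb E_q$ for the expectation over $\xi$ tilted by $q$. Then
$$\nabla\ln p=-\alpha d\,\mathbb E_q\xi,\qquad \Delta p/p=\alpha^2d^2\,\mathbb E_q(\|\xi\|^2-1).$$
By Lemma 5, $\|\nabla\ln p\|^2\le\alpha^2d\chi^2$. Hence this user adds to $J$ at most
$$\alpha^2\chi^2/d-\alpha^2\,\mathbb E_q(\|\xi\|^2-1).\tag{3}$$

**Conventions.** Take $\mathcal W$ to be the unit ball. Fix a small $\zeta>0$ and put $\varsigma=d^{-1/10}$. The scalars $G_j$ below are independent standard Gaussians. Write $\hat w=w/\|w\|$. Our losses are positively homogeneous, so at $w=0$ we may take $\hat w=e_1$ and use the subgradient at $e_1$.

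In the actual hard instances, each Gaussian vector is conditioned to have squared norm in $[1-\zeta,1+\zeta]$, and each $G_j$ is conditioned on $|G_j|\le\varsigma^{-1/2}$. This preserves symmetry. It makes the losses convex and $(1+O(\zeta))$-Lipschitz once $m+N$ is large, and rescaling them costs only that factor.

There are $O(d)$ users, so conditioning changes the experiment by $o(1)$ in total variation. We may therefore analyze the unconditioned experiment, extending each randomizer to all inputs by projection. In the proofs, $o(1)$ refers to $d\to\infty$, and $C$ depends only on $\zeta$ and $\varepsilon$.

### B.2 Proof of Theorem 2(a)

**The instance.** Let $s(\theta)$ solve $s'=(1/c+\sqrt s)^2$ with $s(0)=\zeta$. It reaches $c^2$ at time
$$\Theta=\int_\zeta^{c^2}\frac{ds}{(1/c+\sqrt s)^2}=2\big(-\ln(1-b)-b\big)-O(\zeta)=2b^2-O(\zeta).$$
Set $\gamma=\sqrt{\Theta/(m+N)}$. A sample is $x=(v,\xi,G_1,G_2)$, with $v$ common to all users, and
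$$f(w,x)=\gamma\Big[\sqrt{(1+2\zeta)\|w\|^2-\langle v,w\rangle^2}-\Big(\frac1c+\varsigma G_1\Big)\langle v,w\rangle+(\sqrt\varsigma+\varsigma G_2)\|w\|\Big]+\langle\xi,w\rangle.$$
With $a=\langle v,\hat w\rangle$, the gradient is $\beta\hat w-\alpha v+\xi$, where
$$\frac\alpha\gamma=\frac1c+\varrho(a)+\varsigma G_1,\qquad\frac\beta\gamma=\frac{1+2\zeta}{\sqrt{1+2\zeta-a^2}}+\sqrt\varsigma+\varsigma G_2,\qquad\varrho(a)=\frac a{\sqrt{1+2\zeta-a^2}}.$$
Extend these functions of $a$ from $a^2\le1+\zeta$ to bounded smooth functions on $\mathbb R$ with bounded derivatives.

We strengthen the server by revealing $(\alpha,\beta)$ before every report. Each pair adds $O(\varsigma^{-2}d^{-2})$ to $\mathbb E|J|$, for a total of $o(1)$. Given the pair, the user effectively holds $\xi-\alpha v$, so (3) applies.

**Tracking the alignment.** Run a clock that advances by $\gamma^2$ during a public query and by $\gamma^2\chi^2/d$ during a private one. We may assume that all users are queried, so the clock ends at $\Theta$.

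At clock time $\theta$, let $J(\theta)$ refer to the transcript of completed queries, including the server's randomness. Let $a(\theta)=\langle v,\hat w\rangle$ for the query in progress. Its direction $\hat w$ is a function of that transcript. At $\theta=\Theta$, use the direction of the output.

The last terms in (3) are martingale differences. Their total variance is at most $C\gamma^4n_{\rm priv}/d\le C\gamma^2$. Consequently,
$$J(\theta)\le\int_0^\theta\big(1/c+\varrho(a(\theta'))\big)^2d\theta'+{\rm Rem}(\theta),\qquad\mathbb E|{\rm Rem}(\theta)|\le C\gamma+o(1).$$
For $s\in[\zeta,c^2]$, we have $|\varrho(a)|\le\sqrt s$ whenever $a^2\le s/(1+s)$. Since $\varrho$ is bounded and Lipschitz,
$$(1/c+\varrho(a))^2\le(1/c+\sqrt s)^2+C\Big(a^2-\frac s{1+s}\Big)_+.$$
Put $e(\theta)=\mathbb E\big(a(\theta)^2-\frac{s(\theta)}{1+s(\theta)}\big)_+$. Lemma 6 and the equation for $s$ give
$$e(\theta)\le C\int_0^\theta e(\theta')\,d\theta'+C\gamma+o(1).$$
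By Grönwall's inequality and $c^2/(1+c^2)=b$,
$$\mathbb E(a(\Theta)^2-b)_+\le C\gamma+o(1).$$

**The risk.** Since $\sqrt{1-a^2}\ge|a|/c$ when $a^2\le b$, the output $z$ satisfies $F(z)\ge-C\gamma(a(\Theta)^2-b)_+$. On the other hand,
$$F^*\le F(v/\|v\|)\le-\gamma\big(1/c-O(\sqrt\zeta)-o(1)\big).$$
The excess risk is therefore at least $\gamma(1/c-O(\sqrt\zeta)-C\gamma-o(1))$. Let $d\to\infty$, then $m+N\to\infty$, then $\zeta\to0$. The limiting constant is $\sqrt2b/c=\kappa_*$. ∎

### B.3 Proof of Theorem 2(b)

Let $K=\lceil(1+\zeta)m\rceil$. Draw $v_1,\dots,v_K$ independently from $\mathcal N(0,I/d)$, common to all users, and take
$$f(w,x)=\max_{j\le K}\big\{\langle v_j,w\rangle+(\sqrt\varsigma+\varsigma G_j)\|w\|\big\}+\zeta\langle\xi,w\rangle.$$
On the unit ball, $F(w)=\max_j\langle v_j,w\rangle+o(1)$. Evaluating at $-\sum_jv_j/\|\sum_jv_j\|$ gives $\mathbb EF^*\le-K^{-1/2}+o(1)$.

At every query, reveal all the numbers $y_j=\langle v_j,\hat w\rangle+\varsigma G_j$. If $j$ is the maximizing index, the gradient is
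$$(I-\hat w\hat w^\top)v_j+(y_j+\sqrt\varsigma)\hat w+\zeta\xi.$$
At a public query, also reveal this $v_j$ and $\xi$. Every likelihood factor now involves a single $v_j$, so the posterior is a product. The set $U$ of indices whose vectors are never revealed has $|U|\ge\zeta m$.

Let $M_j$ be the sum of the scores in $v_j$ of the numbers $y_j$ and of the private reports. These scores are martingale differences, so Lemma 5 gives
$$\mathbb E\sum_j\|M_j\|^2\le K(m+n_{\rm priv})\varsigma^{-2}+n_{\rm priv}d\chi^2/\zeta^2=d^2\big(N/\zeta^2+o(1)\big).$$
For $j\in U$, integration by parts gives $\bar v_j:=\mathbb E[v_j|Z]=\mathbb E[M_j|Z]/d$. For $j\ne l$, the product structure gives
$$\mathbb E|\langle\bar v_j,\bar v_l\rangle|\le\mathbb E|\langle v_j,v_l\rangle|\le d^{-1/2}.$$
Hence $\mathbb E\|\sum_{j\in U}\bar v_j\|\le\sqrt N/\zeta+o(1)$.

Bound the maximum in $F(z)$ from below by the average over $U$. The excess risk is then at least
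$$K^{-1/2}-\sqrt N/(\zeta^2m)-o(1).$$
Let $N/m\to0$ with $m\to\infty$, and then $\zeta\to0$. ∎

### B.4 Proof of Theorem 2(c)

Take $x=\xi-\gamma v$ and $f(w,x)=\langle x,w\rangle$, where $\gamma^2=s/(m+N)$ and $s=(\sqrt5-1)/2$. Include the public samples in the transcript.

Group the messages by sender. The transcript density then factors as $\prod_iq_i(x_i;Z)$, and semi-LDP makes each private factor vary by at most $e^\varepsilon$. The samples are thus independent given $(v,Z)$, and (3) yields
$$J\le s-\gamma^2\,\mathbb E\Big[\sum_{i\text{ private}}(\|\xi_i\|^2-1)\,\Big|\,v,Z\Big].$$
So $\mathbb E(J-s)_+\le\gamma^2\sqrt{2n_{\rm priv}/d}\le C\gamma$. By Lemma 6, the excess risk is at least
$$\gamma\Big(1-\sqrt{s/(1+s)+C\gamma}-o(1)\Big).$$
Finally, $\sqrt s\,(1-\sqrt{s/(1+s)})=0.3002\ldots$ ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 The schedule

Write $D=1/(1-t)$ and $\nu=tD$, so that $t\nu'=\nu(1+\nu)$. The definition of $b$ gives
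$$\int_0^b\nu\,dt=b^2,\qquad\int_0^bt\nu\,dt=b^2/2.\tag{4}$$
On $[t_+,b]$, define
$$a=\nu^2,\qquad k=\frac{t\nu(2+\nu)}{b(1-b)},\qquad h=\frac tc\big[c^2+\nu(2+\nu)(2\nu-c^2)\big].\tag{5}$$
Here $h>0$. Indeed, if $2\nu<c^2$, then $\nu(c^2-2\nu)(2+\nu)\le3.1\,c^4/8<c^2$.

On the short initial interval $[t_-,t_+)$, define
$$a=\frac{100(t^2-t_-^2)}{(1-t_+)^2},\qquad k=2t_+t,\qquad h=ct.$$
Then $a$ is continuous and $a(t_-)=0$. Integrals without limits run over $[t_-,b]$. Put
$$H=\int h,\qquad\ell_b=\frac{a(b)-\int k}H,\qquad A(t)=\int_{t_-}^t\Big(h+\frac k{\ell_b}\Big),\qquad\ell=\frac aA.$$

By (4), the formulas (5) for $h$ and $k$ integrate over $[0,b]$ to $cb^2$ and $c^4-c^2/2$. The modification near zero changes these integrals by at most $t_+^2$ and $4t_+^3$. Since $a(b)=c^4$,
$$|H-cb^2|\le t_+^2,\qquad H>0.6876,\qquad\ell_b\,b(1-b)\ge1/2.95.\tag{6}$$
The function $\ell$ is constant on the initial interval. It is positive and Lipschitz, and $\ell(b)=\ell_b$.

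### C.2 Proof of Proposition 3

Let $\mu_t$ be the law of $X_t$. For $t>t_-$ it has a smooth density and finite Fisher information. In this proof, inner products at time $t$ are taken in $L^2(\mu_t;\mathbb R^d)$.

Let $X$ be the identity map, and let $\hat X$ be the optimal quadratic transport map from $\mu_t$ to $\mu_b$. Define
$$g=\nabla V(\ell X),\qquad\sigma=-\tfrac1d\nabla\ln\mu_t,\qquad S=-\tfrac1d\!\int_{\mathbb R^d}\!\mu_t\ln\mu_t,\qquad\dot X=-2tg+t(1-t)\sigma.$$
We use three standard facts.

- **(T1)** The Fokker–Planck equation is the continuity equation with velocity $\dot X$. Expectations therefore obey the chain rule, and $S'=\langle\sigma,\dot X\rangle$. Also, $\langle\sigma,X\rangle=1$ and $\langle\sigma,v\rangle=0$. Near $t_-$ we have $S(t)=O(|\ln(t-t_-)|)$.
- **(T2)** For almost every $t$, $\langle X,\hat X\rangle'=\langle\dot X,\hat X\rangle$. This is the formula for the derivative of the squared Wasserstein distance [AGS08, Theorem 8.4.7].
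- **(T3)** For every $\theta>0$, $S(b)-S(t)+\ln\theta\le\theta\langle\sigma,\hat X\rangle-1$. This is the tangent inequality for the displacement-concave entropy, applied to the optimal map $\theta\hat X$ [McC97; AGS08, Chapter 10].

The law of $\hat X$ does not depend on $t$. We may therefore differentiate inner products among $X,\hat X,v$ as if $\hat X$ and $v$ were fixed and $X$ had derivative $\dot X$.

**Step 1: Eliminating $V$ and the entropy.** Let $\phi(t)=\mathbb EV(\ell(t)X_t)-V(v)$. Convexity gives
$$\phi\le\langle g,\ell X-v\rangle,\qquad\phi-\phi(b)\le\langle g,\ell X-\ell_b\hat X\rangle.$$
Weight these inequalities by $h$ and $k/\ell_b$, and add $A\phi'=A\langle g,\ell'X+\ell\dot X\rangle$. We obtain
$$(A\phi)'-\frac k{\ell_b}\phi(b)\le\langle g,\,a\dot X+a'X-hv-k\hat X\rangle.$$
Substitute $g=-\dot X/(2t)+\frac{1-t}2\sigma$. The right side becomes
$$I+\frac{1-t}2\big(aS'+a'-k\langle\sigma,\hat X\rangle\big),\qquad I:=\frac1{2t}\langle\dot X,\,hv+k\hat X-a\dot X-a'X\rangle.$$

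Set $\beta=(1-t)a/2$, which has $\beta'>0$, and set $\theta=(1-t)k/(2\beta')$. Integrate, using $\int\beta S'=\int\beta'(S(b)-S)$ and then (T3). The terms containing $\sigma$ cancel, leaving
$$H\phi(b)\le\int I+\int\big(a/2-\beta'\ln\theta\big).\tag{7}$$

Under (5), we have $\beta=t\nu/2$ and $\theta=t(1-t)/(b(1-b))$. With these formulas, integration by parts gives
$$\int_0^b(a/2-\beta'\ln\theta)=\int_0^b\nu/2=b^2/2,$$
and this integrand is positive on $(0,t_+]$.

On the actual initial interval, $1/\theta\le a'/k<81000$ and $\beta(t_+)<0.501t_+^2$. That interval therefore contributes at most $6t_+^2$. So the last integral in (7) is at most $b^2/2+6t_+^2$.

**Step 2: A reference path.** Put $u=v/c$, and define $\xi$ by $\hat X=b^2u+b(1-b)\xi$. Let
$$X^\circ=t^2u+t(1-t)\xi,\qquad\dot X^\circ=2tu+(1-2t)\xi,$$
and put $Y=X-X^\circ$ and $\dot Y=\dot X-\dot X^\circ$. Then $Y=0$ at time $b$. On $[t_+,b]$, substituting (5) gives
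$$\frac1{2t}\big(hv+k\hat X-a\dot X^\circ-a'X^\circ\big)=\Gamma:=\tfrac12(c^2u-\nu\xi).$$
Define
$$\Psi=\Gamma-\tfrac12tD^2\dot X^\circ=\big(\tfrac12c^2-\nu^2\big)u-\big(\nu-\tfrac12\nu^2\big)\xi.$$
Its derivative is $-D^3\dot X^\circ$. Since $a/(2t)=tD^2/2$ and $a'/(2t)=D^3$, expanding $I$ gives
$$I=\langle\dot X^\circ,\Gamma\rangle+\langle\Psi,Y\rangle'-\tfrac12tD^2\|\dot Y\|^2-D^3\langle\dot Y,Y\rangle.\tag{8}$$
When the first term is integrated over $[0,b]$, the coefficients of $\langle u,\xi\rangle$ and $\|\xi\|^2$ vanish by (4). Thus
$$\int_0^b\langle\dot X^\circ,\Gamma\rangle\,dt=\tfrac12b^2\|v\|^2.\tag{9}$$

**Step 3: A Hardy inequality.** Let
$$y(t)=(7+\ln t)\big(1-\tfrac32t\big)^2+t\big(4-\tfrac{25}4t+\tfrac23t^2\big).$$
On $[t_+,b]$, the first term is nonnegative and the second is positive. Direct differentiation gives
$$D^{-4}(tD^2y')'+3y=t^2\big(\tfrac34\ln t-\tfrac32t+2t^2\big)\le0,$$
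because $t\le3/4$. With $Q=\frac12(D^3+tD^2y'/y)$, we therefore have
$$\tfrac12tD^2\|\dot Y\|^2+D^3\langle\dot Y,Y\rangle-(Q\|Y\|^2)'=\tfrac12tD^2\Big\|\dot Y-\frac{y'}yY\Big\|^2-\frac{(tD^2y')'+3D^4y}{2y}\|Y\|^2\ge0.$$
So the last two terms of (8) integrate over $[t_+,b]$ to at most $Q(t_+)\|Y(t_+)\|^2$. Since $y(t_+)>0.319$ and $t_+y'(t_+)<1.001$, we have $Q(t_+)<2.1$.

**Step 4: The initial interval.** On $[t_-,t_+)$, discard the nonpositive term $-a\|\dot X\|^2/(2t)$ of $I$. What remains is a total derivative, whose integral is at most
$$\langle X,\tfrac12c^2u+t_+\hat X\rangle-50\|X\|^2\quad\text{at }t=t_+.$$
Add this to the integral of (8), and use (9). The remaining terms involving $\frac12c^2u$ cancel, because $X=X^\circ+Y$. This leaves
$$\int I-\frac{b^2}2\|v\|^2\le\int_0^{t_+}\frac\nu2\langle\dot X^\circ,\xi\rangle\,dt+\Big[\langle\tfrac12c^2u-\Psi,Y\rangle+2.1\|Y\|^2+t_+\langle X,\hat X\rangle-50\|X\|^2\Big]_{t=t_+}.$$

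Put $M=\|u\|+\|\xi\|$ and $p=t_+M$, and let $x$ be the value of $\|X\|$ at $t_+$. Then $\|Y\|\le x+p$ there, so the right side is at most
$$0.26p^2+1.01p(x+p)+2.1(x+p)^2+px-50x^2\le3.6p^2.$$
By (6), $M\le2.16\|v\|+2.95(\mathbb E\|w\|^2)^{1/2}$. Hence $M^2\le11.1\|v\|^2+15.1\,\mathbb E\|w\|^2$. Returning to (7),
$$H\phi(b)\le\tfrac12b^2(1+\|v\|^2)+t_+^2\big(6+40\|v\|^2+54.4\,\mathbb E\|w\|^2\big).$$
Finally, (6) gives $b^2/(2H)\le1/(2c)+10^{-6}$ and $54.4\,t_+^2/H<\lambda$. This proves the proposition. ∎

### C.3 Proof of Theorem 4

Privacy follows from Lemma 5. Let $w^*$ minimize $F$ on $\mathcal W$. Put $\tilde F=F+{\rm dist}(\cdot,\mathcal W)$, so that $F(\Pi_{\mathcal W}z)\le\tilde F(z)$. Condition on $w_{m+1}$ and define
$$V(w)=\frac\Lambda r\tilde F(w_{m+1}+rw)+\lambda\|w\|^2,\qquad v=\frac{w^*-w_{m+1}}r.$$

**Discretization.** Let $V_\delta$ be obtained by convolving the first term of $V$ with a smooth bump of radius $\sqrt\delta$. Then $|V_\delta-V|\le2\Lambda\sqrt\delta$, so convexity gives
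$$\langle\nabla V(p)-\nabla V_\delta(p'),\,p-p'\rangle\ge-4\Lambda\sqrt\delta\qquad\text{for all }p,p'.\tag{10}$$
Change time by $ds=2t\,dt/(1-t)$. Equation (2) for $V_\delta$ becomes
$$dX(s)=(1-t)\big(-\nabla V_\delta(\ell X(s))\,ds+dB_s/\sqrt d\big),\qquad s\in[0,T].$$
Both $t$ and $\ell$ are Lipschitz in $s$.

Since $\delta\Lambda/\chi=\sqrt{\delta/d}$, we may couple the increments of $B$ with the Gaussian vectors $-\sqrt\delta\,G$ used by $\mathcal M$. By Lemma 5, step 3 of Algorithm 1 is then an Euler scheme. Its drift estimates are unbiased for $\nabla V$ and have bounded second moments.

Let $E_j=X_j-X(j\delta)$. The following bounds have constants depending only on $N$ and $\varepsilon$:

- Both processes have bounded second moments.
- The diffusion moves by $O(\sqrt\delta)$ in $L^2$ during one step.
- $\mathbb E\|E_{j+1}-E_j\|^2=O(\delta^2)$.

For $s\in[j\delta,(j+1)\delta]$, apply (10) with $p=\ell(\tau_j)X_j$ and $p'=\ell X(s)$. Their difference is $\ell(\tau_j)E_j+O_{L^2}(\sqrt\delta)$, so
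$$\mathbb E\langle E_j,E_{j+1}-E_j\rangle\le O(\delta^{3/2}).$$
Summing over the steps gives $\mathbb E\|E_{n_{\rm priv}}\|^2=O(\sqrt\delta)$, which tends to zero as $d\to\infty$.

**The private phase.** Put $\alpha_i=\frac1{2c}+i\lambda$ for $i=1,2$, and apply Proposition 3 to $V_\delta$. The regularizer absorbs the term $\lambda\mathbb E\|w\|^2$, so
$$\mathbb E\tilde F(z_{n_{\rm priv}})-F^*\le\frac r\Lambda\big(\alpha_1+\alpha_2\|v\|^2\big)+o(1).$$
We have $T\le2b^2<1$, and therefore $4\alpha_1\alpha_2T\le(\kappa_*+3\lambda)^2<0.658^2$. Since $r=2\alpha_2\eta N'/\Lambda$,
$$N'\big(\mathbb E\tilde F(z_{n_{\rm priv}})-F^*\big)\le\frac{\mathbb E\|w_{m+1}-w^*\|^2}{2\eta}+\frac{N'\eta}2+o(1).$$

**The public phase.** The standard bound for projected SGD is
$$\sum_{i\le m}\big(\mathbb EF(w_i)-F^*\big)\le\frac{1-\mathbb E\|w_{m+1}-w^*\|^2}{2\eta}+\frac{m\eta}2.$$
Add the last two inequalities and use convexity. The output has excess risk at most $(m+N')^{-1/2}+o(1)$. ∎

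**Proof of the remark on central privacy.** Take $m=0$, and run $K$ private steps with
$$\tilde g_j=\nabla\hat F(z_j)+\mathcal N\Big(0,\frac{2K}{\rho n^2}I\Big),$$
where $\hat F$ is the empirical loss. Its gradient has sensitivity $2/n$, so the algorithm is $\rho$-zCDP [BS16]. The proof above applies with $K$ in place of $n_{\rm priv}$ and $N=\rho n^2/(2d)$. The discretization error vanishes as $K\to\infty$, and the strict inequality $\kappa_*+3\lambda<0.658$ absorbs it. ∎

## Appendix D: Limitations

We do not prove that $\kappa_*$ is the exact constant. The remaining gap comes from the initial interval used in the Hardy inequality. When $m$ and $N$ are comparable, our bounds differ by a factor of at most $1/\kappa_*$. For unrestricted interactive protocols with $m\ll N$, we only place the constant in $[0.3,0.658]$. The local results take $d\to\infty$ first, and they allow queries outside $\mathcal W$. We prove no matching lower bound in the central model.
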